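# THE EXACT COVARIANCE CAN BE UNSAFE: A SHARP THRESHOLD FOR MOMENT-MATCHED DOOB GUIDANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion planner can be steered around an obstacle by replacing its denoising posterior with a Gaussian and ascending the resulting log-probability of safety. With an isotropic covariance, this guidance is known to be almost surely safe for half-space obstacles and $L$-log-Lipschitz perturbations of a Gaussian prior. We ask whether the guarantee survives when the exact posterior covariance is used. It does not: for the same obstacles and the same class of priors, the collision probability can be arbitrarily close to one. For an arbitrary obstacle of inradius $\rho$, we prove that the worst-case failure probability is zero if $L\rho<\sqrt{\pi e/2}$ and one if $L\rho>\sqrt{\pi e/2}$. The constant is independent of the obstacle's shape, the dimension, the horizon and the guidance strength. The cause is the derivative of the covariance, and removing it restores safety. Failure occurs even for a strongly log-concave prior, whose threshold we also compute. The safety proof rests on a sharp dimension-free inequality for Gaussian smoothings of Lipschitz functions.

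## 1 INTRODUCTION

Diffusion planners (Janner et al., 2022) generate trajectories by denoising. Conditioning them on collision avoidance requires Doob's $h$-function, the posterior probability that the clean trajectory is safe. ANCHOR (Anonymous, 2026) approximates this probability by a Gaussian tail, built from the Tweedie mean, a covariance and the signed distance to the obstacle. Its safety theorem covers half-spaces, guidance strengths $\gamma>1$, and an isotropic covariance that ignores the data.

The isotropic covariance is chosen to save computation. ANCHOR also tests a "full Hessian" version, which uses the exact covariance and differentiates through it. On its two-dimensional benchmark this version lowers the distributional error from 0.184 to 0.071, with no collisions. Boys et al. (2024) likewise omit the covariance derivative from their guidance because of its cost. On ANCHOR's class of priors, the exact and isotropic covariances agree up to a relative error that vanishes with the noise. This suggests that the more faithful method should inherit the guarantee, and we ask: *is the guidance still safe when the covariance is exact?*

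The answer depends on how thick the obstacle is. When the predicted trajectory lies inside an obstacle, its Gaussian safety probability can be raised by moving the mean outward or by increasing the variance. The first effect is linear in the penetration depth and the second is quadratic. Beyond a critical depth, the sampler can follow small ripples of the variance and never leave.

We make four contributions: i) we identify the sharp safety threshold $L\rho=\sqrt{\pi e/2}$ for every obstacle and every horizon; ii) above it, we construct priors satisfying all the hypotheses of ANCHOR's theorem on which the exact-covariance sampler collides with probability close to one; iii) we prove the sharp Gaussian inequality that makes the threshold independent of the horizon; iv) we show that a uniformly continuous log-density gradient gives safety, while log-concavity does not.

## 2 BACKGROUND

**Reverse diffusion in natural parameters.** A plan is a vector $x=(x^{(1)},\dots,x^{(H)})\in\mathbb R^D$ of $H$ waypoints in $\mathbb R^d$, with prior density $p$. The forward process has marginals $x_t=e^{-t/2}x_0+\sqrt{1-e^{-t}}\,Z$. Throughout, $Z$ is a standard Gaussian vector.

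Put $\tau=(e^t-1)^{-1}$ and $\theta=\tau e^{t/2}x_t$. The posterior of $x_0$ is proportional to $p(x)\exp(\theta\cdot x-\tau|x|^2/2)$. Its mean $m$, covariance $V$ and third central moment tensor $K$ satisfy $\nabla_\theta m=V$ and $\nabla_\theta V=K$. In these variables (Eldan, 2013; Montanari, 2023), the reverse process with guidance $\gamma\nabla_{x_t}\log\tilde h$ reads

$$d\theta_\tau=(m+\gamma f)\,d\tau+dB_\tau,\qquad f=\nabla_\theta\log\tilde h. \tag{1}$$

We start (1) from an arbitrary state $\theta_0$ at the time $\tau_0>0$ when guidance is switched on. The output is $\lim_{\tau\to\infty}\theta_\tau/\tau$.

**Obstacles and priors.** An obstacle is a nonempty open set $C_0\subsetneq\mathbb R^d$. Let $S_0$ be its complement and $S=S_0^H$. The signed distance and the inradius are

$$s(y)=\operatorname{dist}(y,C_0)-\operatorname{dist}(y,S_0),\qquad \rho=\sup_y\operatorname{dist}(y,S_0)\in(0,\infty].$$

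Let $n$ be a Borel unit vector field that equals $\nabla s$ wherever this exists and has unit length. Inside $C_0$ we require $n$ to point toward a nearest point of $S_0$.

The class $\mathcal P_L$ consists of the priors

$$p(x)\propto e^{\Xi(x)}\,\mathcal N(x;\mu_0,\Sigma_0),\qquad \Xi\text{ is $L$-Lipschitz},\quad\Sigma_0\succ0. \tag{2}$$

ANCHOR's theorem assumes in addition that $\Xi$ is differentiable and that $\Sigma_0$ is block diagonal across waypoints.

The sampler is *safe* if, almost surely, (1) does not explode and its output exists and lies in $S$. A run is *trapped* in a closed ball $B\subset C_0$ if it does not explode and the distance from $\theta^{(1)}_\tau/\tau$ to $B$ tends to zero.

## 3 ANALYSIS

We define the guidance in Section 3.1, compute its low-noise behavior in Section 3.2, and state the threshold in Section 3.3. Proofs are in Appendix B.

### 3.1 Guidance with the exact covariance

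Let $n_j\in\mathbb R^D$ equal $n(m^{(j)})$ in block $j$ and zero elsewhere. Put

$$\sigma_j^2=n_j^\top Vn_j,\qquad z_j=s(m^{(j)})/\sigma_j.$$

The waypoint-wise approximation of Doob's function is $\tilde h=\prod_j\Phi(z_j)$, where $\Phi$ is the standard normal distribution function. With $\varphi=\Phi'$ and $R=\varphi/\Phi$, we study

$$f=\sum_{j=1}^H R(z_j)\left[\frac{Vn_j}{\sigma_j}-\eta\,\frac{z_j}{2\sigma_j^2}\,K[n_j,n_j]\right],\qquad 0\le\eta\le1. \tag{3}$$

The choice $\eta=1$ differentiates through both moments, holding the linearization of $s$ fixed. For a half-space it gives exactly $\nabla_\theta\log\tilde h$. The choice $\eta=0$ uses the exact covariance but stops its gradient.

The drift in (1) is Borel and locally bounded. Hence there is a unique strong solution up to explosion (Veretennikov, 1981).

### 3.2 The force on the Tweedie mean

Let $\lambda$ be the largest eigenvalue of $\Sigma_0$. Define a noise scale $r$ and a logarithmic clock $u$ by

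$$r=(\tau+1/\lambda)^{-1/2}=e^{-u/2}.$$

For a plan $x$, let $\delta_j=\operatorname{dist}(x^{(j)},S_0)$ be the depth of waypoint $j$. With the normals evaluated at $x$, set

$$v(x)=\sum_j\delta_jn_j,\qquad A(x)=\sum_j\delta_j^2\,n_jn_j^\top .$$

Thus $|v(x)|=\operatorname{dist}(x,S)$. Finally, define

$$T_r(x)[A]=\mathbb E\big[\nabla\Xi(x+rZ)\,(Z^\top AZ-\operatorname{tr}A)\big].$$

**Proposition 1 (Low-noise dynamics).** *For $p\in\mathcal P_L$, the Tweedie mean along (1) satisfies*

$$dm=\gamma\big(F_r(m)+\mathcal E\big)\,du+dM,\qquad F_r(x)=v(x)+\frac\eta2\,T_r(x)[A(x)]. \tag{4}$$

*Here $|\mathcal E|\le Cr(1+|v|+\eta|v|^2)$, and $M$ is a continuous martingale with $d\langle M\rangle\preceq Cr^2I\,du$. The constant depends only on $D$, $L$, $\tau_0$ and $\|\Sigma_0^{-1}-I/\lambda\|$.*

The term $v$ pushes the plan toward safety. The second term comes from the covariance derivative, and it need not vanish as $r\to0$. The relative fluctuations of $V$ are only $O(r)$, but they can occur over distances of order $r$. The following inequality gives the largest possible size of this term.

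**Proposition 2 (A sharp Gaussian inequality).** *For every 1-Lipschitz $g:\mathbb R^D\to\mathbb R$ and every matrix $A\succeq0$,*

$$\big|\mathbb E[\nabla g(Z)(Z^\top AZ-\operatorname{tr}A)]\big|\le c_0\sqrt{\|A\|_{\rm op}\operatorname{tr}A},\qquad c_0=\mathbb E|Z_1^2-1|=\sqrt{\frac8{\pi e}} .$$

*The constant is attained in every dimension.*

Since $\|A(x)\|_{\rm op}\le\rho^2$ and $\operatorname{tr}A(x)=|v(x)|^2$, we obtain

$$v\cdot F_r\ \ge\ \kappa\,|v|^2,\qquad \kappa:=1-\frac{\eta L\rho}{\sqrt{\pi e/2}}. \tag{5}$$

When $\eta=0$ we set $\kappa=1$, even if $\rho=\infty$.

### 3.3 Safety threshold

**Theorem 1.** *Fix any obstacle, any $d,H\ge1$, any $L,\gamma>0$ and any $\eta\in[0,1]$.*

*(a) If $\kappa>0$, the sampler is safe for every prior in $\mathcal P_L$. Moreover, for $0<\alpha<\min(1,2\gamma\kappa)$,*

$$\mathbb E\operatorname{dist}(m_\tau,S)^2\le C\tau^{-\alpha},$$

*where $C$ depends on $\Xi$ only through $L$.*

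*(b) If $\kappa<0$, there are a closed ball $B\subset C_0$ and a differentiable $\Xi$ with $|\nabla\Xi|\le L$ such that the following hold. The norm $\sup|\Xi|$ can be made arbitrarily small.*

- *For every $\mu_0$ and every block-diagonal $\Sigma_0$, the run is trapped in $B$ with positive probability.*
- *For a suitable $\mu_0$ and $\Sigma_0=\lambda I$, this probability tends to one as $\lambda\to0$, uniformly for $\theta_0$ in bounded sets.*

*(c) If $\kappa<0$, then for every $\mu_0$ and every block-diagonal $\Sigma_0$,*

$$\liminf_{\tau\to\infty}\ \sup_{\Xi\in C^\infty,\ |\nabla\Xi|\le L}\mathbb P\big(m^{(1)}_\tau\in B\big)>0 .$$

For $\eta=1$, the supremum of the failure probability over $\mathcal P_L$ therefore jumps from zero to one at

$$L\rho=\sqrt{\pi e/2}\approx2.066 .$$

A half-space has $\rho=\infty$, so it lies above the threshold for every $L>0$. The priors in (b) satisfy ANCHOR's hypotheses. Hence, for the same prior, half-space and $\gamma>1$, the isotropic sampler almost surely avoids the obstacle while the exact-covariance sampler collides with probability as close to one as desired.

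Increasing $\gamma$ does not restore the guarantee, because it multiplies both terms of $F_r$. Damping the covariance derivative does: any $\eta<\sqrt{\pi e/2}/(L\rho)$ is safe, and $\eta=0$ is always safe.

## 4 SMOOTH AND LOG-CONCAVE PRIORS

Theorem 1 concerns the worst prior in a class. We now consider individual priors.

**Theorem 2.** *Let $\eta=1$ and $\gamma>0$.*

*(a) Suppose that $\rho<\infty$ or that $C_0$ is a half-space. The sampler is safe for every $p\in\mathcal P_L$ whose gradient $\nabla\Xi$ is uniformly continuous.*

*(b) Let $D=1$ and $S=[b,\infty)$ with $b>0$. Consider the strongly log-concave prior*

$$p(x)\propto\exp\big(-L|x|-(x-\mu_0)^2/(2\lambda)\big).$$

*If $Lb<\sqrt{2\pi e}$, the sampler is safe. If $Lb>\sqrt{2\pi e}$, it outputs exactly the unsafe point $0$ with positive probability. For $\mu_0=-1$, this probability tends to one as $\lambda\to0$.*

Part (a) covers finite Gaussian mixtures with a common covariance, for which $\Xi$ is a log-sum-exp of affine functions. It agrees with the absence of collisions in ANCHOR's full-Hessian experiments. However, Theorem 1(c) shows that above the threshold no fixed terminal noise level suffices for all smooth priors.

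Part (b) shows that a single kink in the log-density can trap the sampler. Its critical depth is exactly twice that of the worst prior.

## 5 CONCLUSION AND FUTURE WORK

Improving the Gaussian approximation of the posterior can destroy the safety of the guidance derived from it. For log-Lipschitz perturbations of a Gaussian, the deciding quantity is the Lipschitz constant times the inradius of the obstacle. Above the threshold, stopping or damping the covariance gradient in (3) is necessary for a guarantee, regardless of its computational cost.

We do not settle the equality cases $\kappa=0$ and $Lb=\sqrt{2\pi e}$. Our results concern continuous time and exact moments. Learned scores, discrete samplers and corrections using higher posterior cumulants remain to be studied.

## A RELATED WORKS

**Guarantees for guided diffusion.** The closest work is ANCHOR (Anonymous, 2026), from which we take the guidance, the prior class and the notion of almost sure safety. Its theorem concerns the isotropic covariance. Cao et al. (2026) prove that exact classifier guidance with $\gamma\ge1$ reaches the support of the target class, for classes with disjoint compact convex supports. Guo et al. (2026) learn the Doob guidance for hard constraints. Our guidance uses exact moments in an approximate formula, and we determine when that suffices.

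**Moment-matched guidance.** Boys et al. (2024) use the Tweedie covariance for linear inverse problems. They treat it as constant when differentiating, and bound the total variation error for priors of the form (2) with bounded $\Xi$. Meng (2026) separates the terms arising from the state dependence of the covariance in a Gaussian surrogate. Burns & Fridovich-Keil (2026) examine failures of moment-matching posterior samplers. Porteous et al. (2026) analyze the bias of mean-based guidance and an instability caused by discretization. The trapping found here occurs in continuous time and disappears when the covariance derivative is removed. We know of no earlier safety threshold for this term.

**Tools.** The martingale identities for $m$ and $V$ come from stochastic localization (Eldan, 2013). The first two moment expansions below are essentially ANCHOR's Lemma 2; see also Brigati & Pedrotti (2024). Logarithmic time changes are standard for singular drifts (Gradinaru & Offret, 2009). In one dimension, $T_r$ is a Mexican-hat wavelet transform of $\Xi'$, whose sensitivity to singularities is classical (Mallat & Hwang, 1992). The rank-one case of Proposition 2 is the elementary bound by $\int|\varphi''|$. Its new content is that the same constant works in every rank.

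## B THEORY

### B.1 Proof of Proposition 1

Put $\Gamma=\Sigma_0^{-1}-I/\lambda\succeq0$. When $\Xi=0$, the posterior covariance and mean are

$$\Sigma=r^2(I+r^2\Gamma)^{-1},\qquad m^G=\Sigma(\Sigma_0^{-1}\mu_0+\theta).$$

Constants in this subsection depend only on $D,L,\tau_0,\|\Gamma\|$. Note that $r\le\tau_0^{-1/2}$.

**Lemma 1.** *Uniformly in $\theta$, in $\tau\ge\tau_0$ and in unit vectors $\omega$,*

$$|m-m^G|\le Lr^2,\qquad cr^2I\preceq V=r^2(I+O(r)),\qquad K[\omega,\omega]=r^4\big(T_r(m)[\omega\omega^\top]+O(r)\big).$$

*Proof.* Gaussian integration by parts shows that $m-m^G$ is $\Sigma$ times the posterior mean of $\nabla\Xi$. This gives the first bound.

Let

$$\psi(z)=\Xi(m^G+\Sigma^{1/2}z)-\mathbb E\,\Xi(m^G+\Sigma^{1/2}Z),$$

so that $|\psi(z)|\le Lr(|z|+\sqrt D)$. The posterior is the law of $m^G+\Sigma^{1/2}W$, where $W$ has density $e^\psi/\mathbb Ee^{\psi(Z)}$ with respect to the standard Gaussian. This density is at least $ce^{-C|z|}$, which gives $V\succeq cr^2I$.

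Expanding the exponential gives, for each fixed polynomial $P$,

$$\mathbb EP(W)=\mathbb EP(Z)+\mathbb E[P(Z)\psi(Z)]+O(r^2).$$

Hence $\mathbb EW=O(r)$ and $\operatorname{Cov}W=I+O(r)$. The third central moments of $W$ are $\mathbb E[P_{ijk}(Z)\psi(Z)]+O(r^2)$, where

$$P_{ijk}(z)=z_iz_jz_k-z_iI_{jk}-z_jI_{ik}-z_kI_{ij}.$$

Since $\Sigma^{1/2}=rI+O(r^3)$, the expansion of $V$ follows.

The points $m^G+\Sigma^{1/2}Z$ and $m+rZ$ differ by at most $Cr^2(1+|Z|)$. Using the Lipschitz bound and then integrating by parts,

$$\begin{aligned}\mathbb E[P_{ijk}(Z)\psi(Z)]&=\mathbb E[P_{ijk}(Z)\,\Xi(m+rZ)]+O(r^2)\\&=r\,\mathbb E[(Z_iZ_j-I_{ij})\,\partial_k\Xi(m+rZ)]+O(r^2).\end{aligned}$$

Applying $\Sigma^{1/2}$ in each index gives the expansion of $K$. □

*Proof of Proposition 1.* For a polynomial $P$, the integral $\int P(x)p(x)e^{\theta\cdot x-\tau|x|^2/2}dx$ is annihilated by $\partial_\tau+\frac12\Delta$. Therefore the operator $\mathcal L=\partial_\tau+m\cdot\nabla+\frac12\Delta$ annihilates the posterior expectation of $P$. In particular,

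$$\mathcal Lm=0,\qquad\mathcal LV=-V^2. \tag{6}$$

Itô's formula and $du=r^2d\tau$ give

$$dm=\gamma\,r^{-2}Vf\,du+V\,dB_\tau .$$

The martingale part has bracket $r^{-2}V^2du\preceq Cr^2I\,du$.

Write $z_-=\max(-z,0)$. The classical Mills ratio bounds give

$$|R(z)-z_-|\le1,\qquad|zR(z)+z_-^2|\le1. \tag{7}$$

Thus $\sigma_jR(z_j)=\delta_j+O(r)$ and $-\sigma_j^2z_jR(z_j)=\delta_j^2+O(r^2)$. By Lemma 1,

$$Vn_j/\sigma_j^2=n_j+O(r),\qquad K[n_j,n_j]/\sigma_j^4=T_r(m)[n_jn_j^\top]+O(r).$$

Substituting in (3) yields

$$f=F_r(m)+O\big(r(1+|v|+\eta|v|^2)\big),\qquad|F_r|\le|v|+C\eta|v|^2. \tag{8}$$

Multiplying by $r^{-2}V=I+O(r)$ proves (4). □

We record two consequences. First, by (8) and Lemma 1, the drift of (1) has at most linear growth if $\eta=0$, and also for as long as $|v(m)|$ stays bounded. No explosion occurs in either situation. Second,

$$\theta/\tau=m^G+\Sigma_0^{-1}(m^G-\mu_0)/\tau,$$

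so $\theta_\tau/\tau-m_\tau\to0$ on every run with bounded $m$. It therefore suffices to follow $m$.

### B.2 Proof of Proposition 2

**Step 1: two representations.** First let $A=P$ be an orthogonal projection of rank $k\ge1$. Fix a unit vector $\omega$ and put

$$Y=|PZ|^2,\qquad J=\mathbb E[\partial_\omega g(Z)\,(Y-k)].$$

We claim that $J^2\le c_0^2k$. For $k=1$ this follows from $|\partial_\omega g|\le1$.

For $k\ge2$, consider the vector fields $(Y-k)\omega$ and $(\omega\cdot Z)PZ-P\omega$. The Gaussian divergence $G\mapsto Z\cdot G-\operatorname{div}G$ sends both to

$$(\omega\cdot Z)(Y-k)-2\,\omega\cdot PZ.$$

They therefore have the same expected inner product with $\nabla g$. Averaging them gives $|J|\le\mathbb E|G|$, where

$$3G=(Y-k)\omega+2\big((\omega\cdot Z)PZ-P\omega\big).$$

Let $b=|P\omega|^2\in[0,1]$. By rotational invariance,

$$\mathbb E[(\omega\cdot Z)(\omega\cdot PZ)\mid Y]=bY/k,\qquad\mathbb E[(\omega\cdot Z)^2\mid Y]=bY/k+1-b.$$

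Hence $9\,\mathbb E[|G|^2\mid Y]=q(Y)$, where

$$q(y)=\Big(1+\frac{4b}k\Big)(y-k)^2+\frac{4b}k(y^2-2y+k)+4(1-b)y.$$

Since $\pi e<60/7$, we have $c_0^2>14/15$. It suffices to show that $(\mathbb E|G|)^2\le14k/15$.

**Step 2: ranks $k\ge5$.** Using $\mathbb EY=k$ and $\mathbb EY^2=k(k+2)$, we find $\mathbb Eq(Y)=6k+12b$. Thus

$$\mathbb E|G|^2\le\tfrac23(k+2)\le14k/15.$$

**Step 3: ranks $2$, $3$ and $4$.** We have $\mathbb Ee^{\pm Y/6}=(1\mp\frac13)^{-k/2}$. Tilting the law of $Y$ by $e^{-Y/6}$ gives the law of $3Y/4$. By Cauchy–Schwarz,

$$(\mathbb E|G|)^2\le\mathbb Ee^{Y/6}\;\mathbb E\big[e^{-Y/6}|G|^2\big]=\frac19\Big(\frac98\Big)^{k/2}\mathbb Eq(3Y/4).$$

For these ranks,

$$\mathbb Eq(3Y/4)=\frac{k^2+66k}{16}+b\Big(7-\frac k2\Big)\le\frac{(k+2)(k+56)}{16}.$$

The resulting bounds for $k=2,3,4$ are below $1.82$, $2.45$ and $3.17$. Each is less than $14k/15$, which proves the claim.

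**Step 4: general matrices.** Write $A=\int_0^{\|A\|_{\rm op}}P_w\,dw$, where $P_w$ projects onto the eigenspaces with eigenvalue above $w$. The claim and Cauchy–Schwarz bound the left side of the proposition by

$$c_0\int_0^{\|A\|_{\rm op}}\sqrt{\operatorname{rank}P_w}\,dw\le c_0\sqrt{\|A\|_{\rm op}\operatorname{tr}A}.$$

Equality holds when $A$ projects onto the first coordinate and $g(z)=\int_0^{z_1}\operatorname{sign}(w^2-1)\,dw$. □

### B.3 Proof of safety below the threshold

**Lemma 2 (Contraction).** *Let $\kappa'>0$ and $N\in(0,\infty]$, with $N<\infty$ if $\eta>0$. Suppose that, for all sufficiently small $r$, we have $v\cdot F_r\ge\kappa'|v|^2$ wherever $|v|\le N$. Let $\zeta=\inf\{u:|v(m_u)|\ge N\}$.*

*Then $\mathbb E[|v(m_u)|^2;\,u<\zeta]=O(e^{-\alpha u})$ for $0<\alpha<\min(1,2\gamma\kappa')$. Almost surely on $\{\zeta=\infty\}$, the output exists and lies in $S$.*

*Proof.* There is no explosion before $\zeta$. Let $G(x)=\operatorname{dist}(x,S)^2$. The function $G(x)-|x|^2$ is an infimum of affine functions, so mollifications of $G$ have Hessian at most $2I$. Their gradients are locally uniformly bounded and converge almost everywhere to $-2v$.

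After the initial time and before explosion, the law of $\theta$ is absolutely continuous, by localization and Girsanov's theorem. So is the law of $m$, since $\nabla m=V\succ0$. We may therefore pass to the limit in Itô's formula for the mollifications and obtain

$$dG(m)\le\big(-2\gamma\,v\cdot(F_r+\mathcal E)+Cr^2\big)du-2v\cdot dM.$$

Before $\zeta$ we have $|\mathcal E|\le Cr(1+|v|)$. By Young's inequality, the drift above is at most $-\alpha G+Ce^{-u}$ after some deterministic time $u_1$. On $\{\zeta>u_1\}$, the process

$$e^{\alpha u}G(m_u)+\frac C{1-\alpha}e^{-(1-\alpha)u},\qquad u\ge u_1,$$

stopped at $\zeta$, is thus a nonnegative local supermartingale. Its initial value is integrable, either because $N<\infty$ or by linear growth. It follows that it is bounded in expectation and almost surely bounded.

The first fact gives the stated rate. The second gives $|v(m_u)|=O(e^{-\alpha u/2})$ on $\{\zeta=\infty\}$, so the drift in (4) is integrable there. The martingale $M$ converges because its total bracket is bounded. Hence $m_u$ converges, and its limit lies in the closed set $S$. □

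*Proof of Theorem 1(a).* By (5), Lemma 2 applies with $\kappa'=\kappa$ and $N=\sqrt H\rho+1$. For this choice $\zeta=\infty$. All constants depend on $\Xi$ only through $L$, and $e^{-u}\le1/\tau$. □

### B.4 Proof of trapping above the threshold

The extremal function in Proposition 2 reverses the force at only one noise scale. We place one copy for each scale along the escape route, with summable gaps. When one barrier fades, the next is already active.

For $h>0$, write $r_k=e^{-kh}$ and $I_k=[2kh,2(k+1)h]$. Thus $r/r_k\in[e^{-h},1]$ for $u\in I_k$.

**Lemma 3 (Barriers).** *Let $X$ be a real Itô process on $[u_1,\zeta]$, where $\zeta$ is a stopping time. Suppose that its martingale part $M^X$ satisfies $d\langle M^X\rangle\le C_1e^{-u}du$. Fix $w,c,\beta>0$. Each conclusion below holds with probability $1-o(1)$ as $u_1\to\infty$, at a rate depending only on $C_1,w,c,\beta,h$.*

*(i) Suppose that $X_{u_1}\le\ell$ and that the drift is nonpositive when $X\in[\ell,\ell+w]$. Then $X<\ell+w$ throughout.*

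*(ii) Let $k_1=\lfloor u_1/(2h)\rfloor$, and let $\ell_k+cr_k\le\ell_{k+1}$ for $k\ge k_1$. Suppose that $X_{u_1}\le\ell_{k_1}$, and that the drift is at most $-\beta$ when $u\in I_k$ and $X_u\in[\ell_k,\ell_k+cr_k]$. Then $X_u<\ell_k+cr_k$ for all $k\ge k_1$ and all $u\in I_k\cap[u_1,\zeta]$.*

*Proof.* Stop $M^X$ at $\zeta$. In (i), a crossing requires $M^X$ to oscillate by at least $w$. By Doob's inequality this has probability $O(e^{-u_1})$.

For (ii), cut $I_k\cap[u_1,\infty)$ into pieces of length $\Delta_k=cr_k/(4\beta)$, the last possibly shorter. By the exponential martingale inequality, the oscillation of $M^X$ on a given piece exceeds $cr_k/4$ with probability at most

$$2\exp\Big(-\frac{(cr_k/8)^2}{2C_1r_k^2\Delta_k}\Big)=2e^{-c'/r_k}.$$

There are $O(1/r_k)$ pieces, so the union of these events over $k\ge k_1$ has probability $o(1)$. Outside this union, for $u\le u'$ in $I_k\cap[u_1,\infty)$,

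$$M^X_{u'}-M^X_u\le\Big(2+\frac{u'-u}{\Delta_k}\Big)\frac{cr_k}4=\frac{cr_k}2+\beta(u'-u).$$

Crossing the $k$th band during $[u,u']$ would require an increment of at least $cr_k+\beta(u'-u)$. Hence a path that begins the $k$th period at or below $\ell_k$ stays below $\ell_k+cr_k\le\ell_{k+1}$ during that period. Induction on $k$ completes the proof. □

*Proof of Theorem 1(b) and (c).*

**Step 1: the prior.** Since $\kappa<0$ and $s$ is differentiable almost everywhere, there is a point of differentiability in $C_0$ whose depth $\delta_*$ satisfies $\eta L\delta_*c_0>2$. We measure positions of the first waypoint from this point and put $a=n(0)$. Its nearest safe point is unique, so $n(y)\to a$ as $y\to0$.

Choose $0<\varepsilon<\min(\delta_*,1/10)$ such that

$$\eta L(\delta_*-\varepsilon)(c_0-9\varepsilon)>2. \tag{9}$$

Then choose $0<Q\le\varepsilon$ such that $|n(y)-a|\le\frac12\sin\varepsilon$ on $B=\{|y|\le Q\}$. Every point of $B$ has depth at least $\delta_*-\varepsilon$.

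Choose $\chi\in C_c^\infty(\mathbb R)$ with

$$|\chi|\le1,\qquad\int\chi=0,\qquad\mathbb E[\chi(Z_1)(Z_1^2-1)]\le-c_0+\varepsilon.$$

Such a function is obtained by truncating and smoothing $\operatorname{sign}(1-z^2)$, and correcting its integral far from the origin. By continuity, there is $h>0$ such that

$$\mathbb E[\chi(b+b'Z_1)(Z_1^2-1)]\le-c_0+2\varepsilon\quad\text{for }b\in[0,h],\ b'\in[e^{-h},1]. \tag{10}$$

Let $\Theta$ be the compactly supported primitive of $\chi$, and define

$$\ell_k=Q-\sqrt{r_k},\qquad\xi(q)=L\sum_{k\ge k_0}r_k\,\Theta\Big(\frac{q-\ell_k}{r_k}\Big),\qquad\Xi(x)=\xi(|x^{(1)}|).$$

The $k$th summand has width $O(r_k)$, while the gaps next to it have order $\sqrt{r_k}$. For large $k_0$, the supports are therefore disjoint and lie in $(3Q/4,Q)$, and $\ell_k+hr_k\le\ell_{k+1}$.

The function $\xi$ is smooth away from $Q$ and satisfies $|\xi'|\le L$ there. Since $|\xi(q)|\le C(Q-q)^2$, it is also differentiable at $Q$, with derivative zero. Thus $\Xi$ is differentiable and $|\nabla\Xi|\le L$. Increasing $k_0$ makes $\sup|\Xi|=O(r_{k_0})$ arbitrarily small.

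For block-diagonal $\Sigma_0$, the prior is a product over waypoints, so (1) and (3) decouple. The other waypoints have Gaussian priors, hence $K=0$, and they do not explode. We may therefore take $H=1$.

**Step 2: the drift in a sector.** Write $y=m_u$ and $\hat y=y/|y|$, and let $\vartheta$ be the angle between $y$ and $a$. Consider

$$U=\{Q/4\le|y|\le Q,\ \vartheta\le2\varepsilon\}\subset B.$$

On $U$ we have $|n-\hat y|\le3\varepsilon$. The radial unit vector at $y+rZ$ differs from $\hat y$ by at most $2r|Z|/|y|$. By Proposition 1, the drift of $y$ on $U$ is therefore

$$\gamma\Big(\delta n+\frac\eta2\delta^2\Lambda\,\hat y\Big)+O(r),\qquad\Lambda=\mathbb E\big[\xi'(|y+rZ|)\,((n\cdot Z)^2-1)\big],$$

where $\delta$ is the depth of $y$. The Itô corrections for $|y|$ and $\cos\vartheta$ are $O(r^2)$. The following three statements hold uniformly on $U$ for small $r$.

*(i) Inner wall.* If $|y|\le Q/3$, then $\Lambda=o(1)$, because $\xi'$ vanishes below $3Q/4$. Also $n\cdot\hat y>1/2$. So the drift of $|y|$ is positive.

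*(ii) Side wall.* Suppose that $\vartheta\in[\varepsilon,2\varepsilon]$, which cannot happen if $d=1$. The gradient of $\cos\vartheta$ is $(a-\cos\vartheta\,\hat y)/|y|$, which is orthogonal to $\hat y$. Moreover,

$$n\cdot(a-\cos\vartheta\,\hat y)\ge\sin^2\vartheta-|n-a|\sin\vartheta\ge\tfrac12\sin^2\varepsilon.$$

So the drift of $\cos\vartheta$ is positive.

*(iii) Outer barriers.* Suppose that $u\in I_k$ and $|y|=\ell_k+br_k$ with $b\in[0,h]$. On the event $|Z|\le r_k^{-1/4}$, only the $k$th summand of $\xi$ contributes, and

$$\xi'(|y+rZ|)=L\chi\big(b+(r/r_k)\,\hat y\cdot Z\big)+O(\sqrt{r_k}).$$

The complementary event contributes $o(1)$ to $\Lambda$. Furthermore,

$$\mathbb E|(n\cdot Z)^2-(\hat y\cdot Z)^2|\le|n-\hat y|\,|n+\hat y|\le6\varepsilon.$$

By (10), $\Lambda\le-L(c_0-9\varepsilon)$ for large $k$. By (9), the drift of $|y|$ is then at most $-\beta$, for some $\beta>0$ independent of $k$.

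**Step 3: staying in the sector.** Let $U_0$ be an open ball centered at $Qa/2$ and contained in $\{Q/3<|y|<2Q/3,\ \vartheta<\varepsilon\}$. Start from any state with $y_{u_1}\in U_0$, and stop on reaching $\partial U$.

Apply Lemma 3(i) to $-|y|$ and $-\cos\vartheta$, and Lemma 3(ii) to $|y|$ with $c=h$. Together they exclude every part of $\partial U$. Hence

$$\mathbb P(y_u\in U\text{ for all }u\ge u_1)=1-o(1)\qquad(u_1\to\infty), \tag{11}$$

uniformly over such starting states. On this event the run is trapped in $B$.

**Step 4: entering the sector.** Given $\mu_0$ and $\Sigma_0$, fix $u_1$ after the initial time, so large that (11) is at least $1/2$ and $Le^{-u_1}$ is less than half the radius of $U_0$. By Lemma 1, there is a ball of values of $\theta$, independent of $\Xi$, on which $m_{u_1}\in U_0$.

With positive probability, Brownian motion from $\theta_0$ ends in this ball while remaining in a fixed larger ball. On the larger ball the drift of (1) is bounded, by (8). Girsanov's theorem gives a positive lower bound for the same event under (1), depending on $\Xi$ only through $L$. The Markov property and (11) prove the first assertion of (b).

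Now take $\mu_0=Qa/2$ and $\Sigma_0=\lambda I$. Then $\Gamma=0$, so the constants above do not depend on $\lambda$. As $\lambda\to0$, the initial time $\log(\tau_0+1/\lambda)$ tends to infinity. The initial mean tends to $\mu_0$, uniformly for bounded $\theta_0$. Applying (11) from the initial time proves the second assertion.

For (c), truncate the sum defining $\xi$ at index $N$. The resulting $\Xi$ is smooth and $L$-Lipschitz. Steps 2–4 remain valid until the end of $I_N$, with constants independent of $N$. Given a large $\tau$, choose $N$ so that this period extends past $\tau$. □

### B.5 Proof of Theorem 2

For a half-space, we first need to bound the depth.

**Lemma 4.** *Let $C_0$ be a half-space, $\eta=1$ and $p\in\mathcal P_L$. Almost surely, there is no explosion and $\sup_u|v(m_u)|<\infty$.*

*Proof.* The normals are constant, so each $z_j$ is smooth. Drop the index $j$ and write $k=K[n,n]$. By (6) and the chain rule,

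$$\nabla z=\frac{Vn}\sigma-\frac{zk}{2\sigma^2},\qquad\mathcal Lz=\frac{z|Vn|^2}{2\sigma^2}+\frac{3z|k|^2}{8\sigma^4}-\frac{Vn\cdot k}{2\sigma^3}.$$

Lemma 1 gives

$$r^{-2}|\nabla z|^2\le C(1+r^2z^2),\qquad r^{-2}\mathcal Lz=z/2+O\big(r(1+|z|)\big).$$

Let $g=-\log\Phi$. Then $g\ge z_-^2/2$, $g'=-R$ and $0<g''<1$. Both derivatives have Gaussian decay as $z\to+\infty$. Together with (7), these facts yield

$$r^{-2}\mathcal L\,g(z)\le\tfrac12(1+Cr)z_-^2+C\le(1+Cr)g(z)+C.$$

Put $\Psi=r^2\sum_jg(z_j)$. Since $f=-\nabla\sum_jg(z_j)$, the guidance contributes $-\gamma|f|^2$ to the drift of $\Psi$ in the clock $u$. The factor $r^2=e^{-u}$ contributes $-\Psi$. The total drift is therefore at most $Cr(1+\Psi)$.

It follows that $(1+\Psi)\exp(-C\int r\,du)$ is a nonnegative local supermartingale up to explosion. Since $\int r\,du<\infty$, the process $\Psi$ is almost surely bounded. Finally, $\Psi\ge c|v(m)|^2$, and bounded depth rules out explosion. □

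*Proof of Theorem 2(a).* Because $Z^\top AZ-\operatorname{tr}A$ is centered, we may replace $\nabla\Xi(x+rZ)$ by $\nabla\Xi(x+rZ)-\nabla\Xi(x)$ in the definition of $T_r$. Boundedness and uniform continuity then give

$$|T_r(x)[A(x)]|\le o(1)\,|v(x)|^2$$

uniformly in $x$ as $r\to0$. So Lemma 2 applies with $\kappa'=1/2$ for every finite $N$. The depth is almost surely bounded, either because $\rho<\infty$ or by Lemma 4. Taking the union over integers $N$ proves safety. □

*Proof of Theorem 2(b).* Here $\Xi'=-L\operatorname{sign}$ and $\delta=(b-x)_+$. Put $w=x/r$. Since $\int_{-w}^\infty(z^2-1)\varphi(z)\,dz=-w\varphi(w)$, we have

$$F_r(x)=\delta\,\big(1+L\delta\,w\varphi(w)\big).$$

The maximum of $|w|\varphi(w)$ is $\varphi(1)=1/\sqrt{2\pi e}$.

*Below the threshold.* For $w\ge0$ we have $F_r\ge\delta$. For $w<0$ we have $\delta=b+r|w|$, and hence

$$F_r\ge\delta\,\big(1-Lb/\sqrt{2\pi e}-Lr\big).$$

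If $Lb<\sqrt{2\pi e}$, Lemmas 2 and 4 give safety as in part (a).

*Above the threshold.* Choose $h>0$ such that $Lb|w|\varphi(w)>1$ for $|w|\in[e^{-h},e^h]$. Put $\ell_k=-r_k$ and $c=1-e^{-h}$, so that $\ell_k+cr_k=\ell_{k+1}$. For $u\in I_k$ and $x\in[\ell_k,\ell_{k+1}]$, we have $w\in[-e^h,-e^{-h}]$ and $\delta\ge b$. The drift there is at most some $-\beta<0$ for all large $k$. On any fixed interval $[-3,-\varepsilon]$, the drift is at least $\gamma b/2$ for small $r$.

By both parts of Lemma 3, a mean that lies in $(-3/2,-1/2)$ at time $u_1$ remains in $(-3,0)$ forever with probability $1-o(1)$. As in Step 4 of Section B.4, this confinement has positive probability for all parameters. Its probability tends to one when $\mu_0=-1$ and $\lambda\to0$.

On this event, fix $\varepsilon>0$. The positive drift and the convergence of $M$ force $m$ to visit $[-\varepsilon,0)$ at arbitrarily late times. Later excursions below $-\varepsilon$ are no deeper than the tail oscillation of $M$, which tends to zero. Hence $\liminf m_u\ge-\varepsilon$ for every $\varepsilon$, and the output is $0$. □

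**Remark (Why the Lipschitz class is critical).** Fix any obstacle and any $\eta>0$, and choose $L$ so large that $\kappa<0$. For $0<\nu<1$, the $\nu$-Hölder seminorm of the tilt in Theorem 1(b) is at most $L^\nu(2\sup|\Xi|)^{1-\nu}$, which can be made arbitrarily small. Thus no Hölder bound of order below one guarantees safety, however thin the obstacle. By Theorem 2(a), a bounded and uniformly continuous gradient guarantees safety for every finite inradius. The Lipschitz class used by ANCHOR lies between these two cases, and there the answer depends on the size of the obstacle.
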